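# Sharp Limits on High-Order Phase Reduction for Planar Oscillators with Complex Diffusive Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far high-order phase reduction can reach for identical planar oscillators whose coupling vanishes at synchrony and has a linearization with nonreal eigenvalues along the limit cycle. This class contains the complex Ginzburg–Landau (CGL) example of Park and Wilson. Let $\kappa<0$ be the Floquet exponent of the cycle, and let $c\pm id$ be the mean eigenvalues of the coupling.

First, a phase reduction of a pair, meaning a continuous invariant graph over the phases through the synchronous orbit, cannot exist on a symmetric range of coupling strengths larger than $|\varepsilon|\le|\kappa|/(4d)$. This constant is optimal. Second, the slopes at synchrony of the first two coupling functions bound the transverse Floquet exponent at every $\varepsilon>0$, even where no phase reduction exists. For $c>0$, we find exactly when these slopes, together with $\kappa,c,d$, guarantee locally stable synchrony for all $\varepsilon>0$. Third, if $c>0$ and synchrony is linearly stable at first order and for all $\varepsilon>0$, then $\kappa,c,d$ and finitely many Taylor coefficients of the transverse exponent certify this fact. We construct oscillators showing that no fixed number of coefficients always suffices.

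## 1 Introduction

Phase reduction replaces interacting limit-cycle oscillators by equations for their phase differences [1]. The classical equations are accurate to first order in the coupling strength $\varepsilon$, and many applications lie outside that regime.

Several methods now supply higher-order terms. Wilson and Ermentrout [2] obtained a second-order correction from isostable coordinates. Park and Wilson [3] carried the construction to every order, and found that tenth-order functions track the exact stability boundaries of a CGL pair [4] much further than second-order functions do. Other expansions appear in [5, 6, 7], and [8] compares reductions against exact CGL results. These expansions do not come with a range of validity, as [7] points out. Two questions therefore remain. How large can $\varepsilon$ be if the order is unlimited? What can finitely many terms prove about strong coupling?

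In this paper, we answer both questions at the synchronous state for planar oscillators, under one structural assumption taken from the CGL example of [3]: the coupling is diffusive and its linearization has nonreal eigenvalues. Theorem 1 bounds the range of phase reduction for every such system and shows that the CGL model is extremal for the local obstruction. Theorem 2 shows that two terms nevertheless give a stability bound at all positive coupling strengths, and that the resulting criterion is optimal. Theorem 3 describes what further terms add.

The assumption turns the linearized problem into a self-adjoint periodic Dirac system, and we borrow ideas from the spectral theory of such systems. These include the rotation number [9] and the conformal-mapping approach of Marchenko and Ostrovskii [10] and of Kargaev and Korotyaev [11, 12]. That theory contains the estimate $\gamma(z)^2\ge(z-z_-)(z_+-z)$ for the Lyapunov exponent on a gap $(z_-,z_+)$, which already implies the symmetric spectral bound underlying Theorem 1. Our contributions are the consequences for phase reduction, the bound across all gaps in Theorem 2 with its converse, and Theorem 3. We know of no earlier versions of these results.

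Section 2 derives a normal form and a way to build oscillators with a prescribed linearization. Section 3 gives the theorems and applies them to the CGL model. Section 4 discusses their scope, and the appendices prove Theorem 3.

## 2 Derivation

Consider
$$\dot X_i=F(X_i)+\varepsilon\sum_{j=1}^N a_{ij}G(X_i,X_j),\qquad X_i\in\mathbb R^2, \tag{1}$$
with $F$ and $G$ smooth. The uncoupled system has a $T$-periodic limit cycle $Y$ with Floquet exponent $\kappa<0$. Near the cycle, phase and isostable coordinates give
$$\dot\theta_i=1+\varepsilon\sum_j a_{ij}\Gamma_1(\theta_i,\psi_i,\theta_j,\psi_j),\qquad 
\dot\psi_i=\kappa\psi_i+\varepsilon\sum_j a_{ij}\Gamma_2(\theta_i,\psi_i,\theta_j,\psi_j). \tag{2}$$
Let $C(t)=(c_{kl}(t))$ be the Jacobian of $(\Gamma_1,\Gamma_2)$ with respect to $(\theta_j,\psi_j)$ at $(t,0,t,0)$. It is similar to $D_2G(Y(t),Y(t))$. Throughout, we assume:

**(E)** $G(X,X)=0$, and for every $t$ the eigenvalues of $C(t)$ are $c(t)\pm i\,d(t)$ with $d(t)>0$.

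Angle brackets denote the mean over a period, and we write $c=\langle c(t)\rangle$ and $d=\langle d(t)\rangle$. Identifying $\mathbb R^2$ with $\mathbb C$, the coupling
$$G(X_i,X_j)=(c+id)(X_j-X_i),\qquad d>0, \tag{3}$$
satisfies (E) for every planar oscillator.

We work with a reciprocal pair, $a_{12}=a_{21}=1$. A *phase reduction* at strength $\varepsilon$ is a continuous graph $(\psi_1,\psi_2)=\Psi(\theta_1,\theta_2)$ that is invariant under (2) and satisfies $\Psi(\theta,\theta)=0$. Eliminating the amplitudes in favor of the phases amounts to approximating such a graph.

### 2.1 Slopes of the Coupling Functions

The linearized difference $\xi$ between the two oscillators obeys
$$\dot\xi=\big(\operatorname{diag}(0,\kappa)-2\varepsilon C(t)\big)\xi. \tag{4}$$
Let $\Lambda(\varepsilon)$ be the largest real part of its Floquet exponents. Near zero,
$$\Lambda(\varepsilon)=\lambda_1\varepsilon+\lambda_2\varepsilon^2+\cdots. \tag{5}$$
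A phase-difference equation that is correct to order $k$ must have slope $\lambda_1\varepsilon+\dots+\lambda_k\varepsilon^k$ at synchrony. We therefore call the $\lambda_k$ the *slopes*. On a connected network with symmetric nonnegative weights, the transverse exponents are $\Lambda(\nu\varepsilon/2)$, where $\nu$ ranges over the positive Laplacian eigenvalues [13].

Put
$$S=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \gamma_0=\frac{|\kappa|}{2},\qquad z=2d\varepsilon,$$
and
$$B(t)=\frac{c(t)I-C(t)}{d}=\begin{pmatrix}s&-U\\V&-s\end{pmatrix}.$$
By (E), $UV-s^2=r^2$, where $r=d(t)/d>0$ has mean one. Changing the sign of $\psi$ if necessary, we take $U,V>0$. Removing the scalar part of (4) leaves
$$\dot\xi=(\gamma_0S+zB(t))\xi. \tag{6}$$
Let $M(z)$ be the monodromy matrix of (6), $\Delta(z)$ its trace, and $\gamma(z)\ge0$ the largest real part of its Floquet exponents. Then
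$$\Lambda(\varepsilon)=-\gamma_0-2c\varepsilon+\gamma(z). \tag{7}$$

Write $(Rf)(t)=\int_0^\infty e^{\kappa t'}f(t-t')\,dt'$. The ratio $y=\xi_2/\xi_1$ satisfies $\dot y=-2\gamma_0y+z(V-2sy+Uy^2)$. For small $z$, this equation has a periodic solution $y=zRV+O(z^2)$, so
$$\gamma(z)=\gamma_0+z\langle s-Uy\rangle=\gamma_0+\langle s\rangle z-\langle U\,RV\rangle z^2+O(z^3). \tag{8}$$
Equivalently, $\lambda_1=-2\langle c_{11}\rangle$ and $\lambda_2=4\langle c_{12}Rc_{21}\rangle$.

These two slopes can be read from the coupling functions $\mathcal H^{(k)}$ of [2, 3]. At a small phase difference $\phi$, the first-order amplitudes used there are $\pm\phi Rc_{21}+O(\phi^2)$. Hence $\mathcal H^{(1)\prime}(0)=\langle c_{11}\rangle$ and $\mathcal H^{(2)\prime}(0)=-2\langle c_{12}Rc_{21}\rangle$, which gives
$$\lambda_k=-2\mathcal H^{(k)\prime}(0),\qquad k=1,2.$$
For $k\ge3$, we always mean the exact coefficients in (5), which the first-order averaging of [3] need not reproduce.

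We encode the first two slopes in the dimensionless numbers
$$q=\frac{\lambda_1+2c}{2d},\qquad \sigma^2=\frac{\kappa\lambda_2}{4d^2}-1-q^2. \tag{9}$$
By (7) and (8), $q=\langle s\rangle$ and $\sigma^2=2\gamma_0\langle U\,RV\rangle-1-q^2$. Thus
$$\gamma(z)^2=\gamma_0^2+2\gamma_0qz-(1+\sigma^2)z^2+O(z^3). \tag{10}$$

### 2.2 A Normal Form

The quantity $\sigma^2$ turns out to be a variance. We write $\sigma$ for its nonnegative root.

**Lemma 1.** *A periodic diagonal change of variables and a period-preserving change of time, both independent of $z$, bring (6) to the form*
$$\frac{d\xi}{d\tau}=\begin{pmatrix}\gamma_0+z\operatorname{Re}\zeta&-z|\zeta|^2\\ z&-\gamma_0-z\operatorname{Re}\zeta\end{pmatrix}\xi, \tag{11}$$
*where $\zeta(\tau)$ is periodic, $\operatorname{Im}\zeta>0$, and*
$$\langle\zeta\rangle_\tau=q+i,\qquad \langle|\zeta-q-i|^2\rangle_\tau=\sigma^2. \tag{12}$$
*Conversely, (12) gives the numbers $q,\sigma$ of any equation (11) with $\operatorname{Im}\zeta>0$ and $\langle\operatorname{Im}\zeta\rangle_\tau=1$.*

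*Proof.* The function $x=RV>0$ solves $\dot x=-2\gamma_0x+V$. Dividing by $x$ and averaging shows that $v=V/(2\gamma_0x)$ has mean one.

Multiply $\xi_1$ by $(2\gamma_0x)^{1/2}$ and divide $\xi_2$ by the same factor. The diagonal entries of (6) become $\pm(\gamma_0v+zs)$, and the off-diagonal entries become $-zUV/v$ and $zv$. Setting $d\tau=v\,dt$ gives (11) with $\zeta=(s+ir)/v$. Moreover,
$$\langle\zeta\rangle_\tau=\langle s+ir\rangle=q+i,\qquad \langle|\zeta|^2\rangle_\tau=\langle UV/v\rangle=2\gamma_0\langle U\,RV\rangle.$$
This proves (12). For the converse, apply (8) with $V=1$ and $U=|\zeta|^2$. ∎

### 2.3 Oscillators with a Prescribed Linearization

**Lemma 2.** *Let $g(t)$ and $B(t)$ be real, smooth and $T$-periodic, with $\langle g\rangle=\gamma_0>0$, $\operatorname{tr}B=0$, $\det B=1$ and $V>0$. There is a smooth planar oscillator whose limit cycle is the unit circle, with period $T$ and exponent $-2\gamma_0$, such that under the coupling (3), equation (7) holds with $\gamma(z)$ the largest exponent of*
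$$\dot\xi=(g(t)S+zB(t))\xi. \tag{13}$$

*Proof.* Put $\omega=2\pi/T$ and $\zeta=(s+i)/V$. The formula $X=e^{i\omega\theta}(1-i\omega\zeta(\theta)\psi)$ defines coordinates on a thin annulus, because on the circle
$$dX=i\omega e^{i\omega\theta}(d\theta-\zeta\,d\psi).$$
Define $F$ by $\dot\theta=1$, $\dot\psi=-2g(\theta)\psi$ near the circle, and extend it to the plane with a cutoff.

The linear form $\xi_1-\zeta\xi_2$ is multiplied by $-i$ when $\xi$ is replaced by $B\xi$. Multiplication by $c+id$ is therefore represented by $cI-dB$. The transverse equation has matrix $\operatorname{diag}(0,-2g)-2\varepsilon(cI-dB)$. Its scalar part is $-g-2c\varepsilon$, and its traceless part is (13). ∎

We also use a standard cone estimate.

**Lemma 3.** *Let $p(t)>0$ and the complex matrix $E(t)$ be continuous and $T$-periodic, with $\|E\|\le E_0$. If $y\min p>2E_0$, the largest exponent of $\dot\xi=(ypS+E)\xi$ is within $2E_0$ of $y\langle p\rangle$.*

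*Proof.* Where $|\xi_2|=|\xi_1|$, the derivative of $\log|\xi_2/\xi_1|$ is at most $-2yp+4E_0<0$. So the cone $|\xi_2|\le|\xi_1|$ is invariant. Inside it, $\log|\xi_1|$ grows at rate at least $yp-2E_0$. The upper bound follows from $\|ypS+E\|\le yp+E_0$. ∎

For $a\in\mathbb C$, write
$$S(a)=\begin{pmatrix}\operatorname{Re}a&\operatorname{Im}a\\ \operatorname{Im}a&-\operatorname{Re}a\end{pmatrix},\qquad\text{so that}\qquad e^{\alpha J}S(a)e^{-\alpha J}=S(e^{2i\alpha}a).$$
Our unstable examples use
$$B_m(t)=P\big(\beta J+pS(e^{im\omega t})\big)P^{-1},\qquad \beta=\sqrt{1+p^2}, \tag{14}$$
with constant $p\ge0$, constant $P\in SL_2(\mathbb R)$, and an integer $m\ge1$.

At $z_m=m\omega/(2\beta)$, the substitution $\xi=Pe^{m\omega tJ/2}\eta$ changes the matrix of (13) to $z_mpS+E(t)$. Here $E$ is $T$-periodic and is bounded by a fixed multiple of $\max|g|$. If $p>0$ and $g$ is bounded uniformly in $m$, Lemma 3 gives
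$$\gamma(z_m)=pz_m+O(1)\qquad(m\to\infty). \tag{15}$$

## 3 Results

### 3.1 The Range of Phase Reduction

**Theorem 1.** *Assume (E). There are numbers $\varepsilon_-<0<\varepsilon_+$ with*
$$|\varepsilon_\pm|\le\frac{|\kappa|}{4d}\Big(\sqrt{1+q^2}\pm q\Big) \tag{16}$$
*that have the following properties.*

*(a) No phase reduction exists at any $\varepsilon\notin[\varepsilon_-,\varepsilon_+]$.*

*(b) The function $\Lambda$ is analytic on $(\varepsilon_-,\varepsilon_+)$ and has no analytic continuation through either endpoint. In particular, (5) has radius of convergence at most $|\kappa|/(4d)$.*

*(c) Equality holds in either inequality of (16) if and only if $\sigma=0$. In that case $\gamma(z)=\operatorname{Re}\sqrt{\gamma_0^2+2\gamma_0qz-z^2}$ for all real $z$.*

*Moreover, for every $\kappa<0$ and $d>0$, some system (2) satisfying (E) has a phase reduction for all $|\varepsilon|\le|\kappa|/(4d)$.*

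*Proof.* Let $(z_-,z_+)$ be the component of $\{z\in\mathbb R:\Delta(z)>2\}$ containing zero, and set $\varepsilon_\pm=z_\pm/(2d)$. On this interval $\Delta=2\cosh T\gamma$, so $\gamma$ is positive and analytic.

Fix $z_0$ in the interval. A real periodic Floquet transformation of determinant one changes the matrix of (6) to $\gamma(z_0)S+(z-z_0)\tilde B(t)$. The matrix $\tilde B$ is conjugate to $B$ by an element of $SL_2(\mathbb R)$. It therefore has the same determinant, and again $\tilde V>0$. Lemma 1 and (10) apply at $z_0$ and give
$$(\gamma^2)''\le-2\qquad\text{on }(z_-,z_+). \tag{17}$$
Consequently $0<\gamma^2\le\gamma_0^2+2\gamma_0qz-z^2$ there, which proves (16).

The difference between $\gamma^2$ and this quadratic is concave, with zero value and slope at $z=0$. If it also vanishes at an endpoint, it vanishes in between, and (10) gives $\sigma=0$. Conversely, $\sigma=0$ forces $\zeta\equiv q+i$ in (11). The eigenvalues of the resulting constant matrix give (c).

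Since $\gamma^2$ is concave, positive inside the interval and zero at its ends, we have $\gamma^2\ge\text{const}\cdot|z-z_\pm|$ near each end, with a positive constant. An analytic function vanishing at $z_\pm$ cannot satisfy this bound, which proves (b). The same bound, with $\Delta-2\ge T^2\gamma^2$, shows that $\Delta-2$ has simple zeros at $z_\pm$. The multipliers are therefore nonreal just outside the interval.

For (a), let $\alpha$ be the polar angle of a real solution of (6). Then
$$\dot\alpha=-\gamma_0\sin2\alpha+z\,(V\cos^2\alpha-2s\sin\alpha\cos\alpha+U\sin^2\alpha).$$
The coefficient of $z$ is positive, so the rotation number $\rho(z)=\lim\alpha(t)/t$ is nondecreasing. It vanishes at $z=0$, and it cannot vanish when the multipliers are nonreal. Hence $\rho(z)\ne0$ for every $z\notin[z_-,z_+]$. For such $z$, there is $L$ such that every nonzero real solution turns through more than $3\pi$ in any time interval of length $L$.

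Now take a solution of the nonlinear pair that starts close to the synchronous orbit. By symmetry and the mean value formula, $(\theta_2-\theta_1,\psi_2-\psi_1)$ solves a homogeneous linear equation whose matrix is uniformly close to that of (4) for a time $L$. If this difference is nonzero initially, it stays nonzero and turns through more than $2\pi$. At some time, then, $\theta_1=\theta_2$ and $\psi_1\ne\psi_2$. A phase reduction would contain such solutions by continuity, contradicting $\Psi(\theta,\theta)=0$.

For the last assertion, take $T=2\pi$, $\Gamma_1=-d(\psi_j-\psi_i)$ and $\Gamma_2=d\sin(\theta_j-\theta_i)$. The set $\psi_1+\psi_2=0$ is invariant, and $\phi=\theta_2-\theta_1$ satisfies
$$\dot\phi=z(\psi_2-\psi_1),\qquad \ddot\phi+2\gamma_0\dot\phi+z^2\sin\phi=0.$$
The case $z=0$ is trivial, so let $0<|z|\le\gamma_0$. We use the classical trapping argument for an overdamped pendulum. The triangle $0<\phi<\pi$, $-\gamma_0\phi<\dot\phi<0$ is forward invariant: on its upper edge $\ddot\phi<0$, and on its lower edge
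$$\tfrac{d}{dt}(\dot\phi+\gamma_0\phi)=\gamma_0^2\phi-z^2\sin\phi>0.$$
One unstable separatrix of $(\pi,0)$ enters the triangle and tends to the origin with $\phi$ strictly decreasing. This curve, its image under $\phi\mapsto-\phi$, and the two equilibria form the required graph. ∎

### 3.2 What Second Order Determines

The first two slopes continue to constrain the system after phase reduction has failed. Write $q_+=\max(q,0)$.

**Theorem 2.** *Assume (E). For every $\varepsilon>0$,*
$$\Lambda(\varepsilon)\le-\frac{|\kappa|}{2}-2c\varepsilon+\sqrt{\frac{\kappa^2}{4}+2|\kappa|d\,q_+\varepsilon+4d^2\sigma^2\varepsilon^2}. \tag{18}$$
*If $c>0$ and*
$$\max(q,\sigma)\le c/d, \tag{19}$$
*then $\Lambda(\varepsilon)<0$ for every $\varepsilon>0$. Synchrony is then locally stable at every positive strength on every connected network with symmetric nonnegative weights.*

*Conversely, prescribe $T,c,d>0$, $\kappa<0$, $q\in\mathbb R$ and $\sigma\ge0$ that violate (19). Some smooth planar oscillator with the coupling (3) has exactly these values and has $\Lambda(\varepsilon)>0$ for some $\varepsilon>0$.*

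In terms of the slopes, (19) reads
$$\lambda_1\le0,\qquad \kappa\lambda_2\le(\lambda_1+2c)^2+4(c^2+d^2).$$
By (9) and Lemma 1, $\lambda_2$ is always negative. The guarantee is thus lost when the second-order term is too strongly stabilizing. The converse also shows that $\kappa,c,d,\lambda_1$ alone never give the guarantee.

*Proof.* Fix $z>0$ and put $h=\gamma_0/z$. After rescaling time by $z$, equation (11) becomes
$$\xi_1'=(h+\operatorname{Re}\zeta)\xi_1-|\zeta|^2\xi_2,\qquad \xi_2'=\xi_1-(h+\operatorname{Re}\zeta)\xi_2. \tag{20}$$
Its largest exponent is $\gamma/z$. Inequality (18) says that $(\gamma/z)^2\le h^2+2hq_++\sigma^2$.

*Step 1: reduction to $q\ge0$.* If $q<0$, replace $\xi_1$ by $\xi_1-q\xi_2$. The result is again (20), with $\zeta$ replaced by
$$\operatorname{Re}\zeta-q+i\sqrt{(\operatorname{Im}\zeta)^2+2|q|h}.$$
This is a 1-Lipschitz function of $\zeta$, so its variance is at most $\sigma^2$. Its real part has mean zero. We may therefore assume
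$$\zeta=q+ib+u,\qquad q\ge0,\quad b>0,\quad \langle u\rangle=0,\quad \langle|u|^2\rangle\le\sigma^2.$$

*Step 2: a Lyapunov function.* Put $n=\sqrt{h^2+2hq+\sigma^2}$, $a=n+h$ and $D=a^2+b^2$. For real $v$, define
$$e(v)=\frac{4nv}{v^2+D+\sqrt{(v^2+D)^2-16hnv^2}}.$$
The radicand is positive because $D>4hn$. The function $e$ is smooth and odd, equals $2n/v+O(|v|^{-3})$ at infinity, and solves
$$2hv\,e^2-(v^2+D)e+2nv=0. \tag{21}$$
For $v>0$, it is the smaller root of this quadratic. At $e=1$, the quadratic equals $-(v-a)^2-b^2<0$. Hence $\sup|e|<1$.

For $\xi_2\ne0$, set
$$v=\frac{\xi_1}{\xi_2}-q,\qquad W(\xi)=2n\log|\xi_2|+\int_0^ve(v')\,dv'.$$
The integral is even in $v$ and equals $2n\log|v|+\text{const}+o(1)$ at infinity. So $W$ extends continuously to $\mathbb R^2\setminus\{0\}$, and $W-2n\log|\xi|$ is bounded.

*Step 3: the differential identity.* Along a nonzero real solution of (20), the zeros of $\xi_2$ are isolated. Put $A_1=u+a$ and $A_2=v-ib-u$. Between these zeros,
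$$W'=2n(v-\operatorname{Re}u-h)+e\,\big(2h(v+q)-|A_2|^2\big).$$
It follows that
$$n^2+h^2+2hq+2h\operatorname{Re}u+|u|^2-W'=|A_1|^2+e|A_2|^2-2v(n+he)+2hq(1-e). \tag{22}$$
By (21),
$$e|A_1+A_2|^2=e(v^2+D+2av)=2v(1+e)(n+he).$$
The right side of (22) therefore equals
$$\frac{|A_1-eA_2|^2}{1+e}+2hq(1-e)\ge0.$$
Average (22) over a long time along a solution with exponent $\gamma/z$. This gives
$$2n\,\gamma/z\le n^2+h^2+2hq+\sigma^2=2n^2,$$
which is (18). The inequality is strict if $q>0$, because $\sup e<1$.

*Step 4: stability.* Let $\ell=c/d>0$. By (7), $\Lambda<0$ is equivalent to $\gamma<\gamma_0+\ell z$. Under (19),
$$\gamma^2\le\gamma_0^2+2\gamma_0q_+z+\sigma^2z^2\le(\gamma_0+\ell z)^2.$$
The first inequality is strict if $q>0$, and the second is strict if $q\le0$.

*Step 5: the converse.* In (14), take $p=\sigma$ and $P=\begin{pmatrix}1&q/\beta\\0&1\end{pmatrix}$. The entries of $B_m$ have means
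$$\langle s\rangle=q,\qquad \langle V\rangle=\beta,\qquad \langle U\rangle=\beta+q^2/\beta.$$
Apply Lemma 2 with $g=\gamma_0V/\beta$. Dividing $\xi_2$ by $\beta$ and setting $d\tau=V\,dt/\beta$ brings (13) to the form (11), with $\zeta=\beta(s+i)/V$. Here $\langle\zeta\rangle_\tau=q+i$ and $\langle|\zeta|^2\rangle_\tau=\beta\langle U\rangle=1+\sigma^2+q^2$. By Lemma 1, the oscillator has the prescribed $q$ and $\sigma$ for every $m$.

If $q>\ell$, then $\lambda_1>0$, so weak coupling is unstable. If $\sigma>\ell$, then (15) gives $\gamma(z_m)>\gamma_0+\ell z_m$ for large $m$. ∎

### 3.3 What Higher Orders Determine

We say that *order $k$ certifies* a system if every system satisfying (E) with the same $\kappa,c,d,\lambda_1,\dots,\lambda_k$ has $\Lambda(\varepsilon)<0$ for all $\varepsilon>0$. For $c>0$, Theorem 2 says that order two certifies exactly the systems satisfying (19).

**Theorem 3.**

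*(a) If a system satisfies (E), $c>0$, $\lambda_1<0$, and $\Lambda(\varepsilon)<0$ for all $\varepsilon>0$, then some finite order certifies it.*

*(b) For every $k\ge1$, all $T,c,d>0$ and every $\kappa<0$, there are two smooth planar oscillators with the same limit cycle, period $T$ and exponent $\kappa$ whose slopes $\lambda_1,\dots,\lambda_k$ under the coupling (3) are equal. One has $\lambda_1<0$ and $\Lambda(\varepsilon)<0$ for all $\varepsilon>0$. The other has $\Lambda(\varepsilon)>0$ for some $\varepsilon>0$.*

Part (a) holds because the higher slopes encode the moments of a positive measure (Appendix A). For part (b), we take two rapidly modulated systems with the same average and correct one of them until the slopes agree exactly (Appendix B).

### 3.4 CGL Model

The CGL oscillator of [3] is $F(X)=X-(1-iq)|X|^2X$. It has $\kappa=-2$ and is coupled by (3) with $c=1$. In polar coordinates its transverse equation has constant coefficients, and
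$$\Lambda(\varepsilon)=-1-2\varepsilon+\operatorname{Re}\sqrt{1+4qd\varepsilon-4d^2\varepsilon^2}.$$
So the parameter $q$ agrees with (9), and $\sigma=0$. By Theorem 1, the CGL model has the largest interval $(\varepsilon_-,\varepsilon_+)$ among all systems satisfying (E) with the same $\kappa,c,d$ and first-order slope.

One of the tenth-order tests in [3, Fig. 1] uses $q=1$, $d=0.3$ and $\varepsilon=-0.66$. For these parameters,
$$\varepsilon_-=\frac{1-\sqrt2}{0.6}\approx-0.690.$$
The test is thus within five percent of a strength beyond which no phase reduction exists.

For this model, (19) reduces to $dq\le1$, the Benjamin–Feir–Newell condition [14]. Theorem 2 extends that sufficient condition to arbitrary planar oscillators under (E). The one additional requirement is $d\sigma\le c$, and it cannot be weakened.

## 4 Discussion

Under (E), raising the order of a phase reduction cannot carry it past the interval (16). Beyond that interval, nearly synchronous oscillators overtake each other, which a scalar phase-difference equation cannot describe. The coefficients of the expansion reach much further. Two of them bound the stability of synchrony at every positive coupling strength, and finitely many certify each system covered by Theorem 3(a).

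The bounds use only the form (2). They therefore apply to any single-isostable model satisfying (E), although we make no claim about a higher-dimensional system that such a model approximates. Assumption (E) excludes chemical synapses and voltage-only gap junctions, so the thalamic example of [3] is not covered. Our stability statements are local and concern synchrony only.

Optimality in Theorems 2 and 3 refers to the slopes. The full graphs of the coupling functions may carry more information, as may a bound on the derivatives of $F$, since our examples have rapidly varying coefficients. We proved that an invariant torus attains (16) only for an example with $q=0$. Finally, the proof of Theorem 3(a) uses compactness and gives no estimate of the order required.

## Appendix A. Proof of Theorem 3(a)

### A.1 A moment representation

We first show that $\gamma=\operatorname{Re}w$ in the upper half-plane, where $w$ is holomorphic and
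$$w(z)^2=\gamma_0^2+2\gamma_0qz-z^2\left(1+\int\frac{d\mu(x)}{1-xz}\right). \tag{23}$$
Here $\mu$ is a finite nonnegative measure on $\mathbb R$ with compact support and $\mu(\{0\})=0$. The argument follows the function-theoretic approach of [9–12].

For a complex solution of (6),
$$\tfrac{d}{dt}(\xi^*J\xi)=(z-\bar z)\,\xi^*JB\xi,$$
and $JB$ is symmetric and negative definite. For nonreal $z$, therefore, no multiplier has modulus one, and $\Delta(z)\notin[-2,2]$. In the upper half-plane, the larger multiplier can be written as $e^{Tw(z)}$ with $w$ holomorphic and $\operatorname{Re}w=\gamma>0$. The multipliers have at worst square-root branch points, so $w$ extends continuously to $\mathbb R$. We normalize $w(0)=\gamma_0$. Then $w$ is real on $[z_-,z_+]$.

Factoring $\Delta-2\cos\varphi$ in terms of the multipliers gives
$$\gamma(z)=\frac1{\pi T}\int_0^\pi\log|\Delta(z)-2\cos\varphi|\,d\varphi.$$
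Each function $\Delta-2\cos\varphi$ is real entire, of exponential type, and has only real zeros. By Hadamard's factorization, its modulus is nondecreasing in $\operatorname{Im}z\ge0$. Thus $\partial_y\gamma(x+iy)\ge0$, and
$$\gamma(x)\le\gamma(x+iy)\qquad(x\in\mathbb R,\ y>0). \tag{24}$$
By the Cauchy–Riemann equations, $\operatorname{Im}w$ is nonincreasing along horizontal lines, and hence along $\mathbb R$. Off the discrete set where $w=0$, we conclude that $\arg w(x)\in[0,\pi/2]$ for $x<z_+$ and $\arg w(x)\in[-\pi/2,0]$ for $x>z_+$.

Let $H(z)=w(z)^2/(z_+-z)$. Its argument $2\arg w-\arg(z_+-z)$ is bounded and harmonic, with boundary values in $[0,\pi]$ almost everywhere. Hence $\operatorname{Im}H\ge0$. Since $H$ is real and analytic on $(z_-,z_+)$, the Herglotz representation gives
$$H(z)=H(0)+b_0z+\int\frac{z\,d\nu(t)}{t(t-z)},\qquad b_0=\lim_{y\to\infty}\frac{w(iy)^2}{y^2}.$$
The measure $\nu\ge0$ is supported outside $(z_-,z_+)$, and $\int t^{-2}d\nu<\infty$.

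The function $iw$ is also Herglotz, so $w(iy)/y$ has a real limit, equal to that of $\gamma(iy)/y$. Conjugation by $\begin{pmatrix}V&-s\\0&r\end{pmatrix}$ turns $B$ into $rJ$, and $iJ$ is unitarily equivalent to $S$. Lemma 3 shows that the limit is $\langle r\rangle=1$. Thus $b_0=1$.

Now multiply the representation by $z_+-z$ and use
$$\frac{(z_+-z)z}{t(t-z)}=\frac{z_+z}{t^2}-\frac{t-z_+}{t^3}\,\frac{z^2}{1-z/t}.$$
The weight $(t-z_+)/t^3$ is nonnegative on the support of $\nu$. Let $\mu$ be the image of $(t-z_+)t^{-3}d\nu$ under $x=1/t$. This measure has the stated properties, and (10) fixes the constant and linear terms. This proves (23).

### A.2 Compactness

Put $\ell=c/d>0$. The hypothesis $\lambda_1<0$ gives $q_+<\ell$.

Suppose no order certifies the system. For each $j\ge2$, there is then a system with the same $\kappa,c,d,\lambda_1,\dots,\lambda_j$ and a point $z_j>0$ such that
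$$\gamma_j(z_j)\ge\gamma_0+\ell z_j. \tag{25}$$
By (23), the moments of its measure $\mu_j$ agree with those of $\mu$ through order $j-2$. A compactly supported measure is determined by its moments, so $\mu_j\to\mu$ weakly by the method of moments. Pass to a subsequence with $z_j\to z_*\in[0,\infty]$.

*Case $z_*=0$.* Theorem 2 and (25) give
$$(\gamma_0+\ell z_j)^2\le\gamma_0^2+2\gamma_0q_+z_j+\sigma^2z_j^2.$$
Subtracting $\gamma_0^2$, dividing by $z_j$ and taking the limit gives $\ell\le q_+$, a contradiction.

*Case $0<z_*<\infty$.* Fix $y>0$. The kernels $1/(1-x(z_j+iy))$ converge uniformly on $\mathbb R$ to a bounded continuous function. By (23), $\gamma_j(z_j+iy)\to\gamma(z_*+iy)$. Then (24) and (25) give $\gamma(z_*+iy)\ge\gamma_0+\ell z_*$. Letting $y\to0$ contradicts $\Lambda<0$.

*Case $z_*=\infty$.* Fix $0<y<\ell$ and evaluate (23) at $z=z_j(1+iy)$. The kernels are bounded by $|1+iy|/y$, and they tend to zero uniformly on $|x|\ge\delta$ for each $\delta>0$. Also,
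$$\limsup_j\mu_j([-\delta,\delta])\le\mu([-\delta,\delta]),$$
and the right side tends to zero with $\delta$. The integrals therefore tend to zero, and $w_j(z_j(1+iy))/z_j\to y-i$. Now (24) and (25) give $\ell\le y$, a contradiction. ∎

## Appendix B. Proof of Theorem 3(b)

Both oscillators come from Lemma 2, with the same function $g$. Choose $g\ge0$ of mean $\gamma_0$ that vanishes on two disjoint intervals $I_1,I_2\subset(0,T)$ and is positive somewhere between them.

For $a\in\mathbb C$, put
$$\mathcal B(a)=(1+2|a|^2)J+2\sqrt{1+|a|^2}\,S(a).$$
This matrix is traceless, with determinant one and $V>0$. Its symmetric part has norm $Q(|a|^2)$, where $Q(y)=2\sqrt{y(1+y)}$ is increasing and strictly concave.

With $\ell=c/d$, choose $A>0$ so that
$$\langle Q(2A^2\cos^2\omega t)\rangle<\ell<Q(A^2). \tag{26}$$
This is possible because Jensen's inequality is strict at the value of $A$ with $Q(A^2)=\ell$, and we may increase that value slightly. Set $\beta=1+2A^2$.

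**The unstable family.** Take $B(t)=\mathcal B(Ae^{im\omega t})$. This is (14) with $P=I$ and $p=Q(A^2)>\ell$. By (15), $\Lambda$ takes a positive value at some $\varepsilon>0$ whenever $m$ is large.

**The stable family.** Take $B(t)=\mathcal B(a(t))$ with $a=\sqrt2A\cos m\omega t+f(t)$, where $f$ is smooth, complex-valued and supported in $I_1\cup I_2$. Estimating the growth of $|\xi|$ in (13) by the norm of the symmetric part gives
$$\gamma(z)\le\gamma_0+z\langle Q(|a|^2)\rangle\qquad(z>0).$$
By (26), there is $\delta>0$, independent of $m$, such that the last mean is below $\ell$ whenever $\max|f|\le\delta$. All these systems have $\lambda_1<0$ and $\Lambda<0$ on $(0,\infty)$.

It remains to choose $f$ so that the two monodromy matrices agree through order $z^k$.

**Averaging.** Every monodromy matrix under consideration has determinant one and equals $e^{\gamma_0TS}$ at $z=0$. It can be written uniquely as
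$$M(z)=e^{\gamma_0TS}\exp(zZ_1+\dots+z^kZ_k)+O(z^{k+1}),$$
with real traceless matrices $Z_l$. Write $Z=(Z_1,\dots,Z_k)\in\mathbb R^{3k}$.

Let $\bar{\mathcal B}(f)$ be the mean of $\mathcal B(\sqrt2A\cos\varphi+f)$ over $\varphi$. Let $\bar Z(f)$ be the vector $Z$ for the equation with matrix $gS+z\bar{\mathcal B}(f(t))$. Note that $\bar{\mathcal B}(0)=\beta J$, which is also the average of the unstable family.

As $m\to\infty$, periodic averaging on $[0,T]$ gives convergence of the monodromy matrices. The convergence is uniform for complex $|z|\le1$ and for $f$ in a bounded subset of any fixed finite-dimensional space. By Cauchy's estimates,
$$Z_m^{\rm unstable}\to\bar Z(0),\qquad Z_m^{\rm stable}(f)\to\bar Z(f), \tag{27}$$
uniformly in such $f$.

**The derivative $D\bar Z(0)$ is onto.** Differentiating under the mean gives $D\bar{\mathcal B}(0)f=S(\mathcal Lf)$, where
$$\mathcal Lf=l_1\operatorname{Re}f+i\,l_2\operatorname{Im}f,\qquad l_1,l_2>0.$$
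The $J$-component vanishes because $\cos\varphi$ has mean zero.

Let $\Phi(t,z)$ be the fundamental matrix for $gS+z\beta J$, and let $t_j$ be the left endpoint of $I_j$. On $I_j$ we have $\Phi(t,z)=e^{z\beta(t-t_j)J}\Phi(t_j,z)$. For real $z$, variation of constants gives
$$M^{-1}\delta M=z\sum_{j=1}^2\Phi(t_j,z)^{-1}S(p_j(z))\Phi(t_j,z),\qquad p_j(z)=\int_{I_j}e^{-2i\beta z(t-t_j)}\mathcal Lf(t)\,dt.$$
The first $k$ moments of $\mathcal Lf$ on each interval can be prescribed freely. Given $1\le l\le k$ and $b_1,b_2\in\mathbb C$, we can thus arrange $p_j(z)=b_jz^{l-1}+O(z^k)$. Then
$$M^{-1}\delta M=z^l\sum_{j=1}^2e^{-g_jS}S(b_j)e^{g_jS}+O(z^{l+1}),\qquad g_j=\int_0^{t_j}g\,dt.$$
As $b_j$ varies, the $j$th summand fills the plane spanned by
$$S\qquad\text{and}\qquad\begin{pmatrix}0&e^{-2g_j}\\e^{2g_j}&0\end{pmatrix}.$$
Since $g_1\ne g_2$, the two planes span all real traceless matrices. We can therefore vary $Z_l$ arbitrarily to first order without varying $Z_1,\dots,Z_{l-1}$. This triangular structure proves surjectivity.

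**Exact matching.** Restrict $f$ to a real $3k$-dimensional space on which $D\bar Z(0)$ is invertible. On a small ball contained in $\{\max|f|\le\delta\}$, the map $f\mapsto\bar Z(f)-\bar Z(0)$ is nonzero on the boundary and has Brouwer degree $\pm1$ at zero. By (27), the same holds for
$$f\mapsto Z_m^{\rm stable}(f)-Z_m^{\rm unstable}$$
when $m$ is large. This map therefore has a zero in the ball.

At that zero, the two traces $\Delta(z)$ agree through order $z^k$. Since $\gamma=T^{-1}\operatorname{arccosh}(\Delta/2)$ near $z=0$, the slopes $\lambda_1,\dots,\lambda_k$ agree as well. ∎
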